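# One Trajectory is Enough: The Feedback Determines the Parallel Speedup of Sequential Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel agents are known to give an almost-linear speedup in several structured bandit and reinforcement learning problems. We ask how much $P$ agents can accelerate an *arbitrary* sequential learner on an *arbitrary* class of $N$ models, allowing an additive overhead proportional to $\log N$. For every family of observation distributions, we determine the best guaranteed speedup within a factor $O(\log P)$. It is the reciprocal of the cost of a one-step resampling problem. The speedup is about $\sqrt P$ for Bernoulli or Gaussian observations, $\sqrt{P/m}$ for observations with $m\le P$ outcomes, and nearly $P$ for uniform noise. In particular, every $n$-step learner with Bernoulli or Gaussian feedback can be simulated exactly in $O(n/\sqrt P+\log N)$ expected rounds. Our algorithms direct all agents along a single guessed trajectory of the learner. Our lower bounds hold against every form of coordination, even when the goal is only to find an optimal action.

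## 1 Introduction

In biological design, recommendation and reinforcement learning (RL), many experiments can be run at once, and the scarce resource is the number of rounds. In each round, a central server assigns actions to $P$ agents and collects their observations. Ideally, a task that takes one agent $n$ steps would take about $n/P$ rounds.

This ideal is nearly attained under structural assumptions. Chan et al. (2021) ask whether parallel queries can be as useful as sequential ones, and answer positively for bandits of bounded eluder dimension. Cisneros-Velarde et al. (2023) obtain an almost-linear speedup in linear Markov decision processes and games while all agents share one policy. Their bounds have a *base term* and an *overhead term*. The overhead pays for *doubling rounds*, in which a batch changes the server's information by a constant factor, and a logarithmic potential limits the number of such rounds.

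These analyses concern particular algorithms and particular model classes. They leave open a general question: *what speedup can $P$ agents guarantee for every sequential learner and every model class?*

We show that the answer is set by the family of distributions from which observations are drawn, and we determine it for every such family. We carry over the split into a base term and an overhead term. The server runs one copy of the learner, guesses its next observations, and has the agents check the guesses. The guesses are used until one is corrected or an importance weight doubles or halves, which resembles a doubling round.

Section 2 sets up the problem. Section 3 treats finite and Gaussian feedback, where the algorithm is explicit. Section 4 gives the general characterization. Proofs are in the appendices.

**Contributions.**

- For observations with $m$ outcomes, or Gaussian observations in $\mathbb R^m$, we simulate any $n$-step learner exactly in $O(n\sqrt{m/P}+\log N)$ expected rounds. There are no hidden logarithms and no dependence on the number of actions.
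- For every feedback family $\mathcal Q$, we define a one-step *resampling cost* $\kappa_{\mathcal Q}(P)$. We prove that the best guaranteed speedup is $1/\kappa_{\mathcal Q}(P)$, within a factor $O(\log 2P)$.
- We evaluate this cost for standard families. For Bernoulli and Gaussian feedback, finding an optimal action can require $\Omega(n/(\sqrt P\log 2P))$ rounds even though $n$ sequential steps suffice and $\log N=O(\log^2 n)$.

### 1.1 Related Works

**Parallel bandits and RL.** Besides the works above, guarantees for batches or delays are known for Gaussian process bandits (Desautels et al., 2012), Thompson sampling (Karbasi et al., 2021) and linear bandits (Schlisselberg et al., 2026). Each uses the structure of its model class.

**Black-box reductions.** The closest general result is the queue reduction of Joulani et al. (2013) for delayed stochastic feedback. It stores unused observations in one buffer per action. Filling an empty buffer with $P$ observations simulates any learner in $n/P+|\mathcal A|$ rounds, where $\mathcal A$ is the action set. This gives no speedup when $|\mathcal A|\ge n$. The decision-estimation framework (Foster et al., 2021) handles large action sets, but its upper and lower bounds are separated by a factor involving $\log N$.

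**Speculative sampling.** Guessing a continuation and checking it in parallel is the idea of speculative decoding (Leviathan et al., 2023). Anari et al. (2024, 2025) use it for parallel sampling, the latter through rejection of whole blocks. Those methods query the target's conditional probabilities or means. We receive only samples, so we use unbiased random weights, as in pseudo-marginal Monte Carlo (Andrieu and Roberts, 2009).

**Noisy queries.** Braverman and Mao (2015) and Ben-David and Blais (2020) simulate many weakly biased bits from fewer reliable ones, when the size of the bias is known. Gavinsky et al. (2019) and Ben-David and Blais (2020) obtain separations by asking for a string slightly correlated with a hidden input. Our hard instance puts a task of this kind on a tree, so that each observation determines the next useful action.

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and $\mathbb I[\cdot]$ for an indicator. Logarithms are natural unless a base is shown. The symbols $c,C$ denote positive absolute constants. For measures, $\|\cdot\|_1$ is the $L^1$ norm, $\mathrm{KL}$ is relative entropy, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Shannon entropy is $\mathrm{Ent}$.

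## 2 Preliminaries

**Learning problems.** A *feedback family* $\mathcal Q$ is a set of at least two distributions on a standard Borel space $\mathcal Y$. A *model* is a map $M:\mathcal A\to\mathcal Q$ on a finite action set. Playing $a$ returns an independent sample from $M(a)$. The true model belongs to a known class $\mathcal M$ of size $N\ge2$. Given a known reward function of the action and observation, an action is *optimal* if it maximizes expected reward.

An $n$-step learner maps each history $h=(y_1,\dots,y_t)$, $t<n$, to an action $\mathsf{Alg}(h)$. Its *transcript* is $(y_1,\dots,y_n)$. A randomized learner is handled by drawing its seed first.

**Parallelism and its performance metric.** In each round, a parallel algorithm chooses any $P$ actions and then sees their observations. It is an *$\varepsilon$-simulator* of $\mathsf{Alg}$ if, under every $M\in\mathcal M$, its output is within total variation distance $\varepsilon$ of the transcript. It therefore inherits any success probability of the learner, up to $\varepsilon$. Its *round complexity* is its largest expected number of rounds over $\mathcal M$.

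The *guaranteed speedup* $S_{\mathcal Q}(P)$ is the supremum of all $S$ with the following property. There is a finite $B$ such that, for every class with feedback in $\mathcal Q$, every $n$-step learner and every $\varepsilon>0$, some $\varepsilon$-simulator has round complexity at most
$$
n/S+B\log N .
$$
The constant $B$ may depend on $\mathcal Q$, $P$ and $S$ only.

**Resamplers.** A *resampler* is a randomized procedure with sample access to an unknown distribution $Q$. It has three stages:

1. Before seeing data, it announces a guess $z\in\mathcal Y$.
2. It draws $\tau\ge0$ samples, where $\tau$ is an almost surely finite stopping time.
3. It returns a point $y\in\mathcal Y$ and a weight $g\in[0,6]$.

It is *$\delta$-accurate for $Q$* if the measure $A\mapsto\mathbb E_Q[g\,\mathbb I[y\in A]]$ is within $\delta$ of $Q$ in $\|\cdot\|_1$. Its *loss* is
$$
\ell=\mathbb I[y\ne z]+(g-1)^2+\tau/P .
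$$
Returning one fresh sample with weight one is $0$-accurate and has loss at most $2$. A better resampler usually keeps its guess and changes only the weight.

## 3 Warm Up: Finite and Gaussian Feedback

All our simulators start from the empty history and repeat Algorithm 1 until the history has length $n$.

> **Algorithm 1: One speculative block**
>
> **Input:** history $h$ and block length $b$. Put $b'=\min\{b,n-|h|\}$.
>
> *Server:*
> 1. For $i=1,\dots,b'$, set $a_i=\mathsf{Alg}(h,z_1,\dots,z_{i-1})$. Start a resampler for $a_i$ and record its guess $z_i$.
>
> *Agents, in parallel:*
>
> 2. Supply resampler $i$ with observations of $a_i$. Denote its results by $(y_i,g_i,\tau_i)$.
>
> *Server:*
>
> 3. Put $G_i=g_1\cdots g_i$ and $G_0=1$. Let $\sigma$ be the first $i$ for which $y_i\ne z_i$, or $G_i\notin[1/2,2]$, or $\tau_1+\dots+\tau_i>P$. If there is none, put $\sigma=b'$.
> 4. With probability $G_\sigma/12$, append $y_1,\dots,y_\sigma$ to $h$. Otherwise leave $h$ unchanged.

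Step 4 is well defined because $G_\sigma\le2\cdot6$. Resamplers after index $\sigma$ need not finish.

In this section we use the following resampler. Let $R$ be the Bayesian prediction of the next observation given the guessed history, under the uniform prior on $\mathcal M$. Guess $z\sim R$, draw $s$ samples, and form an unbiased estimate $\widehat Q$ of their law. For finite feedback, $\widehat Q$ is the empirical distribution. For Gaussian feedback it is $\mathcal N(\bar Y,(1-1/s)I_m)$, where $\bar Y$ is the sample mean. Identifying distributions with densities, put
$$
w=\min\{\widehat Q(z)/R(z),\,2\},\qquad \zeta=(\widehat Q-2R)^+,\qquad g=w+\|\zeta\|_1. \tag{3.1}
$$
Return $y=z$ with probability $w/g$, and otherwise draw $y$ from $\zeta/\|\zeta\|_1$. If $g=0$, return $z$.

**Theorem 3.1 (Square-root speedup).** *Suppose that $|\mathcal Y|=m$, or that $\mathcal Q\subseteq\{\mathcal N(\theta,I_m):\theta\in\mathbb R^m\}$. Every $n$-step learner has an exact simulator with round complexity at most*
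$$
\underbrace{C\,n\sqrt{m/P}}_{\text{Base term}}+\underbrace{C\log N}_{\text{Overhead term}} .
$$

**The base term.** With $s$ samples per step, one round covers $P/s$ steps. Each step adds variance of order $m/s$ to the weight, which therefore stays bounded for about $s/m$ steps. The two lengths agree at $s=\sqrt{mP}$.

**The overhead term.** A block that is cut short is our analogue of a doubling round. Apart from sampling noise, it is caused by error in the prediction $R$. The cumulative prediction error, measured by relative entropy, is at most $\log N$. The proof uses nothing else about the class. Any online predictor can be substituted, with its cumulative relative entropy error in place of $\log N$.

## 4 Parallelizing Learners with Arbitrary Feedback

### 4.1 The Resampling Cost

Let $\pi$ be a finitely supported prior on $\mathcal Q$. Define
$$
\mathsf c_\delta(\pi)=\inf\ \mathbb E_{Q\sim\pi}\mathbb E_Q[\ell],
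$$
where the infimum is over resamplers that are $\delta$-accurate for every $Q$ in the support of $\pi$.

The *information rate* $\mathsf i(\pi)$ is the smallest number such that
$$
\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid Y_1,\dots,Y_\tau)\,\big\|\,\pi\big)\le \mathsf i(\pi)\,\mathbb E\tau
$$
for every bounded randomized stopping rule. Here $Q\sim\pi$ and the $Y_i$ are independent samples from $Q$. The left side is at most $\mathbb P(\tau\ge1)\mathrm{Ent}(\pi)$, so $\mathsf i(\pi)\le\mathrm{Ent}(\pi)$.

The *resampling cost* is
$$
\kappa_{\mathcal Q}(P)=\lim_{r\downarrow0}\kappa_r,\qquad
\kappa_r=\sup\{\mathsf c_\delta(\pi):\ \delta>0,\ \mathsf i(\pi)\le r\}.
$$
It is the cost of producing one observation when little can be learned from each sample. Its definition involves no learner, action set, model class or horizon.

**Theorem 4.1 (General simulation).** *For every $\mathcal Q$ and all $r,\varepsilon>0$, every $n$-step learner has an $\varepsilon$-simulator with round complexity at most*
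$$
\underbrace{C\,(n\kappa_r+1)\log 2P}_{\text{Base term}}+\underbrace{(2/r)\log N}_{\text{Overhead term}} .
$$

Before each block, the server samples any action whose information rate exceeds $r$. Only $\log N$ nats can be learned in total, which bounds the cost of this step. Once no such action remains, every action has a cheap resampler.

### 4.2 Lower Bound

**Theorem 4.2 (Resampling is necessary).** *Fix $\mathcal Q$, $P$ and $\alpha>0$. For all sufficiently large $n$, there are a class with feedback in $\mathcal Q$ and $\log N\le\alpha n$, and a reward function, with the following properties.*

1. *Some $n$-step learner outputs an optimal action with probability at least $0.99$ under every model.*
2. *Every $K$-round parallel algorithm that does so with probability at least $2/3$ under every model satisfies*
$$
K\ge \frac{c\,n\,\kappa_{\mathcal Q}(P)}{\log 2P}.
$$

The proof turns any successful parallel algorithm, however it coordinates its agents, into a resampler with expected loss $O(K\log(2P)/n)$. Together, the two theorems answer our question.

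**Corollary 4.3 (Characterization).** *For every feedback family and every $P$,*
$$
\frac{c}{\kappa_{\mathcal Q}(P)\log 2P}\le S_{\mathcal Q}(P)\le\frac{C\log 2P}{\kappa_{\mathcal Q}(P)} .
$$

### 4.3 Standard Feedback Families

**Theorem 4.4 (Values of the resampling cost).** *The following estimates hold with absolute constants.*

| Feedback family | $\kappa_{\mathcal Q}(P)$ |
|---|---|
| All distributions on $m\ge2$ outcomes | $\Theta(\min\{1,\sqrt{m/P}\})$ |
| $\mathcal N(\theta,1)$, $\theta\in\mathbb R$ | $\Theta(1/\sqrt P)$ |
| Uniform on $[\theta,\theta+1]$, $\theta\in\mathbb R$ | $\Omega(1/P)$ and $O(\log(2P)/P)$ |
| All distributions on $[0,1]$ | $\Theta(1)$ |

*In the first two rows, Theorem 4.2 holds with $\log N=O(\log^2n)$, where this implied constant may depend on $m$ and $P$.*

**Near-optimality.** For finite and scalar Gaussian feedback, the base term of Theorem 3.1 is optimal within one factor $\log 2P$. This remains true if the overhead is allowed to be any polynomial in $P$, $\log N$ and $\log n$.

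**Comparison to Joulani et al. (2013).** Theorem 3.1 gives a polynomial speedup however many actions there are. Theorem 4.4 shows that the term $|\mathcal A|$ in the queue bound cannot be replaced by a polynomial in $\log N$ for Bernoulli or Gaussian feedback.

**Comparison to Chan et al. (2021).** With Gaussian noise, some restriction on the class is necessary for an almost-linear speedup. With uniform noise of known width, none is needed beyond a bound on $\log N$.

## 5 Conclusion

We characterized the speedup that parallel agents can guarantee for arbitrary sequential learners. Checking one guessed trajectory is optimal up to logarithmic factors in $P$, for every feedback family.

Several questions remain. Can these logarithmic factors be removed? Our hard classes have exponentially many actions; is finding an optimal action easier to parallelize with polynomially many? Theorem 4.1 makes no claim about computation; when can it be implemented efficiently? Finally, our results count rounds. What is the corresponding characterization for the regret incurred while checking guesses?

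## References

- N. Anari, R. Gao and A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.
- N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 2009.
- S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
- M. Braverman and J. Mao. Simulating noisy channel interaction. *ITCS*, 2015.
- J. Chan, A. Pacchiano, N. Tripuraneni, Y. Song, P. Bartlett and M. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.
- P. Cisneros-Velarde, B. Lyu, S. Koyejo and M. Kolar. One policy is enough: Parallel exploration with a single policy is near-optimal for reward-free reinforcement learning. *AISTATS*, 2023.
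- T. Desautels, A. Krause and J. Burdick. Parallelizing exploration-exploitation tradeoffs with Gaussian process bandit optimization. *ICML*, 2012.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Gavinsky, T. Lee, M. Santha and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- A. Karbasi, V. Mirrokni and M. Shadravan. Parallelizing Thompson sampling. *NeurIPS*, 2021.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- O. Schlisselberg, M. Zhang and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
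- A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## Appendix A: Useful Technical Results

We use $H^2\le\mathrm{KL}\le\chi^2$ and, for $x\ge0$, the elementary inequalities
$$
(\min\{x,2\}-1)^2\le6(\sqrt x-1)^2,\qquad
\max\{1,x\}\le12(\sqrt x-1)^2\ \text{ if }x\notin[\tfrac12,2]. \tag{A.1}
$$

To analyze a block, give each resampler its own infinite stream of samples, so that all their complete runs are defined. Let $\mathcal G_i$ be generated by the true model, everything before the block, and the complete runs of the first $i$ resamplers. Then $\sigma$ is a stopping time. On $\{\sigma\ge i\}$ we have $y_{<i}=z_{<i}$ and $G_{i-1}\in[1/2,2]$.

**Lemma A.1 (Correctness).** *Fix the true model $M$. Suppose that every resampler started at an action $a$ is $\delta$-accurate for $M(a)$, and that the number of blocks has finite mean $\beta$. Then the final history is within total variation distance $b\delta\beta/6$ of the learner's transcript.*

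*Proof.* Fix a measurable $f:\mathcal Y^n\to[0,1]$. Let $V(h)$ be its expectation when the learner continues from $h$ under $M$. For a block starting at $h$, put
$$
X_i=G_i\big(V(h,y_1,\dots,y_i)-V(h)\big).
$$
The expected change in $V$ over the block is $\mathbb EX_\sigma/12$.

On $\{\sigma\ge i\}$, the action $a_i$ equals $\mathsf{Alg}(h,y_{<i})$. If $\widetilde Q$ is the weighted output measure of resampler $i$, then
$$
\mathbb E[X_i-X_{i-1}\mid\mathcal G_{i-1}]
=G_{i-1}\int\big(V(h,y_{<i},y)-V(h)\big)\,(\widetilde Q-M(a_i))(dy).
$$
This is at most $2\delta$ in absolute value. Each block therefore changes $V$ by at most $b\delta/6$ in conditional expectation. Summing over blocks proves the claim. ∎

**Lemma A.2.** *For every feedback family, $\kappa_{\mathcal Q}(P)\ge1/(12P)$.*

*Proof.* Take $Q_0,Q_1\in\mathcal Q$ at total variation distance $\Delta>0$, and a resampler that is $\Delta/4$-accurate for both. Couple the two runs sample by sample. They differ with probability at most $\Delta\,\mathbb E_{Q_j}\tau$, for either $j$. Since $g\le6$, we get $\Delta/2\le6\Delta\,\mathbb E_{Q_j}\tau$. Every prior with support $\{Q_0,Q_1\}$ thus has $\mathsf c_{\Delta/4}\ge1/(12P)$. Its entropy can be made arbitrarily small. ∎

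**Lemma A.3 (Linear Bernoulli factory; Huber, 2016).** *For each $L>0$ there is a procedure that, given independent Bernoulli$(p)$ variables with unknown $p\in[0,1/(2L)]$, outputs a Bernoulli$(Lp)$ variable. It reads at most $19L$ inputs in expectation.*

For $L>1$, this is Huber's bound $9.5L/\epsilon$ under the condition $Lp\le1-\epsilon$, with $\epsilon=1/2$. For $L\le1$, return one input with probability $L$ and zero otherwise. Correctness at $p=0$ implies that the procedure outputs $1$ only after reading a $1$, almost surely.

## Appendix B: Proof of Theorem 3.1

If $P\le m$, run the learner directly. Otherwise take $s=\lceil\sqrt{mP}\rceil$ and $b=\lfloor P/s\rfloor$. Then $2\le s\le P$, and each block takes one round.

**Lemma B.1.** *For any $R$, the resampler (3.1) is $0$-accurate for every $Q\in\mathcal Q$, and*
$$
\mathbb E_Q\big[\mathbb I[y\ne z]+(g-1)^2\big]\le168\big(m/s+\mathrm{KL}(Q\|R)\big).
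$$

*Proof.* Given $\widehat Q$, the weighted output measure is $\min\{\widehat Q,2R\}+\zeta=\widehat Q$. Since $\mathbb E\widehat Q=Q$, the resampler is $0$-accurate.

Put $e=\|\zeta\|_1\le1$. Then $(g-1)^2\le2(w-1)^2+2e$. Given $z$ and $\widehat Q$, the probability that $y\ne z$ is at most
$$
2e+\mathbb I[w<1/2]\le2e+4(w-1)^2 .
$$
By (A.1), $\mathbb E_z(w-1)^2\le6H^2(\widehat Q,R)$ and $e\le12H^2(\widehat Q,R)$. The expectation in the lemma is thus at most
$$
84\,\mathbb EH^2(\widehat Q,R)\le168\big(\mathbb EH^2(\widehat Q,Q)+\mathrm{KL}(Q\|R)\big).
$$
For finite feedback, $\mathbb E\chi^2(\widehat Q\|Q)\le m/s$. For Gaussian feedback, $\mathbb E\,\mathrm{KL}(\widehat Q\|Q)=-\frac m2\log(1-1/s)\le m/s$. ∎

Fix $M$, and let $R_h$ be the prediction after history $h$. For $|h|<n$, define
$$
d(h)=\frac1b+\frac ms+\mathrm{KL}\big(M(\mathsf{Alg}(h))\,\|\,R_h\big)+\mathbb I[|h|=n-1].
$$
Let $U(h)$ be the expected sum of $d$ over all remaining steps when the learner continues from $h$ under $M$.

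By the chain rule, the KL terms in $U(\emptyset)$ sum to the divergence of the transcript law under $M$ from its average over $\mathcal M$. This is at most $\log N$. Hence
$$
U(\emptyset)\le5n\sqrt{m/P}+\log N+1. \tag{B.1}
$$

Consider a block starting at $h$. Put $d_i=d(h,y_{<i})$ and $\Sigma=\mathbb E\sum_{i\le\sigma}d_i$. We first show that $\Sigma$ is bounded below.

The process $G_i$ is a martingale, so
$$
\mathbb P(|G_\sigma-1|>1/2)\le4\,\mathbb E(G_\sigma-1)^2\le16\,\mathbb E\sum_{i\le\sigma}(g_i-1)^2.
$$
The condition $\tau_1+\dots+\tau_i>P$ never occurs. Lemma B.1 therefore gives $\mathbb P(\sigma<b')\le16\cdot168\,\Sigma$. If $\sigma=b'$, then $\sum_{i\le\sigma}d_i\ge1$, so $\mathbb P(\sigma=b')\le\Sigma$. It follows that $\Sigma\ge1/2689$.

Applying $0$-accuracy one step at a time gives
$$
\mathbb EG_\sigma=1,\qquad
\mathbb E\big[G_\sigma U(h,y_1,\dots,y_\sigma)\big]=U(h)-\mathbb E\sum_{i\le\sigma}G_{i-1}d_i .
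$$
Each block thus decreases $U$ by at least $\Sigma/24$ in conditional expectation. Since $U\ge0$, the expected number of blocks is at most $C\,U(\emptyset)$. Equation (B.1) gives the round bound, and Lemma A.1 with $\delta=0$ gives exactness. ∎

## Appendix C: Proof of Theorem 4.1

Put $q=\kappa_r$, which is positive by Lemma A.2, and $b=\lfloor1/(260q)\rfloor$. If $b=0$, run the learner directly. Otherwise, first suppose that $M$ is drawn from a prior $p$ with $p(M)\ge1/(2N)$ for all $M$. The server maintains the posterior given all real observations. Let $\pi_a$ be the current posterior law of $M(a)$.

**Removing informative actions.** Before each block, while some action has $\mathsf i(\pi_a)>r$, run a stopping rule that witnesses this inequality, taking one sample per round. We may assume that the rule takes at least one sample. Its expected decrease of the posterior entropy is at least $r$ times its expected number of samples. Over the whole execution, these steps take at most $(\log N)/r$ rounds in expectation.

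**Progress in a block.** Now every action has $\mathsf i(\pi_a)\le r$. For each action choose a resampler that is $\delta$-accurate on the support of $\pi_a$ and has Bayes loss at most $2q$, where $\delta\le1/(8b)$. These choices can be made measurably, since for each support a countable collection of resamplers and stopping rules suffices.

Given the past, the guesses and hence the actions $a_i$ are independent of $M$. Thus $\mathbb E\sum_{i\le b'}\ell_i\le2bq$. By Markov's inequality, the probability that some $y_i\ne z_i$ or that $\sum_i\tau_i>P$ is at most $2bq$.

Next write
$$
G_\sigma-1=\sum_{i\le\sigma}G_{i-1}(g_i-1).
$$
The conditional means of the summands total at most $2b\delta\le1/4$ in absolute value. The remaining martingale has second moment at most $8bq$. Hence $\mathbb P(|G_\sigma-1|>1/2)\le128bq$.

With probability at least $1-130bq\ge1/2$, we therefore have $\sigma=b'$ and $G_\sigma\ge1/2$. Each block appends $b'$ observations with conditional probability at least $1/48$. The expected number of blocks is at most $48\lceil n/b\rceil$.

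**Scheduling a block.** For $j=0,\dots,\lfloor\log_2P\rfloor$, spend one round giving $2^j$ samples to each of the first $\lfloor P/2^j\rfloor$ unfinished resamplers.

We claim that every unfinished resampler with index below $\sigma$ is served in every such round. By induction, before round $j$ it has received $2^j-1$ samples, so its $\tau_i$ is at least $2^j$. Since $\sum_{i<\sigma}\tau_i\le P$, there are at most $P/2^j$ such resamplers, and they precede all other unfinished ones. This proves the claim.

After these rounds, all resamplers with index below $\sigma$ have finished. The server can then identify $\sigma$ and finish that resampler in at most $\lceil\tau_\sigma/P\rceil$ more rounds. Since $\mathbb E\tau_\sigma/P\le2bq\le1$, a block takes at most $\log_2P+3$ rounds in expectation.

**From a prior to the worst case.** The Bayes expected number of rounds is at most
$$
K_0=48\lceil n/b\rceil(\log_2P+3)+(\log N)/r .
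$$
Under any fixed $M$, the expected number of blocks is at most $96N\lceil n/b\rceil$, and $M(a)$ almost surely lies in the support of $\pi_a$. By Lemma A.1, a small enough $\delta$ gives an $\varepsilon$-simulator.

For an arbitrary prior, apply this construction to its average with the uniform prior. The resulting $\varepsilon$-simulator takes at most $2K_0$ rounds on average under the original prior. Mixtures of $\varepsilon$-simulators are $\varepsilon$-simulators, so their vectors of expected rounds form a convex subset of $\mathbb R^N$. The minimax theorem gives one with round complexity at most $2K_0+1$. Finally, $1/b\le520q$. ∎

## Appendix D: Proofs of Theorem 4.2 and Corollary 4.3

We prove a statement that allows the prior to depend on $n$.

**Proposition D.1.** *Fix $P$, distinct $Q_1,\dots,Q_J\in\mathcal Q$ and $\delta\in(0,1)$. There is a constant $C_1$, depending on these, such that the following holds for all $n\ge C_1$ and all priors $\pi$ on these distributions with $\min_j\pi_j\ge C_1(\log n)/n$. Some class with*
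$$
\log N\le20nP\,\mathsf i(\pi)+4\log n
$$
*satisfies part 1 of Theorem 4.2, and satisfies part 2, for $K\ge1$, with the bound $K\ge n\,\mathsf c_\delta(\pi)/(300\log 2P)$.*

### D.1 The instance

Let $\lambda=J^{-1}\sum_jQ_j$. The densities $dQ_j/d\lambda$ are bounded. Hence there is a finite partition $\mathcal X$ of $\mathcal Y$, into cells of positive $\lambda$-measure, such that
$$
\Big\|Q_j-\sum_{x\in\mathcal X}Q_j(x)\lambda(\cdot\mid x)\Big\|_1\le\delta/2\qquad\text{for all }j.
$$
A resampler that guesses and returns cells, with accuracy $\delta/2$, gives a $\delta$-accurate resampler on $\mathcal Y$ with the same loss. To obtain it, draw one representative from each $\lambda(\cdot\mid x)$ in advance.

The actions are the strings over $\mathcal X$ of length at most $n$. Strings of length $n$ are *leaves*, and shorter strings are *nodes*. Each node $u$ has a type $\theta_u\in[J]$ and returns samples from $Q_{\theta_u}$. For now, the types are independent with law $\pi$.

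The *path* of a leaf $\omega=(x_1,\dots,x_n)$ consists of the nodes $u_t=(x_1,\dots,x_{t-1})$, $t\in[n]$. We call $x_t$ the *label* of $u_t$ on this path. Put $\gamma=\delta/(4|\mathcal X|)$ and
$$
X_{jx}(\omega)=\sum_{t=1}^n\mathbb I[\theta_{u_t}=j,\ x_t=x].
$$
The leaf is *good* if $|X_{jx}(\omega)-n\pi_jQ_j(x)|\le\gamma n\pi_j$ for all $j,x$.

Choose $Q^+,Q^-\in\mathcal Q$ and a set $A$ with $Q^+(A)>Q^-(A)$. Good leaves return samples from $Q^+$, and other leaves from $Q^-$. The reward is $\mathbb I[y\in A]$ at leaves and zero at nodes. Whenever good leaves exist, they are exactly the optimal actions.

The sequential learner starts at the root and repeatedly appends the cell of its observation. Its pairs $(\theta_{u_t},x_t)$ are independent with law $\pi_jQ_j(x)$. By Chernoff's bounds, for large $C_1$ it reaches a good leaf with probability at least $1-n^{-3}$.

Now fix a deterministic parallel algorithm with $1\le K\le n$ rounds, and put $T=KP$. Run it in the *blind* environment, in which every leaf returns samples from $Q^-$. Let $\mathsf{Miss}$ be the event that no leaf it plays or outputs is good. On this event, the blind and real runs can be coupled to agree. It therefore suffices to bound $\mathbb P(\mathsf{Miss})$ from below. All probabilities below refer to the blind run.

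Let $D_u$ be the sequence of samples collected at node $u$. Given all observations, the types are independent with laws $\pi(\cdot\mid D_u)$. The posterior mean of $X_{jx}(\omega)$ is
$$
\bar X_{jx}(\omega)=\sum_t\pi(j\mid D_{u_t})\,\mathbb I[x_t=x].
$$
Call $\omega$ *plausible* if $|\bar X_{jx}(\omega)-n\pi_jQ_j(x)|\le2\gamma n\pi_j$ for all $j,x$. By Chernoff's bounds, an implausible leaf is good with posterior probability at most $\exp(-\gamma^2n\min_j\pi_j/4)\le n^{-3}$. If $\mathcal E$ is the event that a plausible leaf exists, then
$$
\mathbb P(\mathsf{Miss})\ge1-\mathbb P(\mathcal E)-(T+1)n^{-3}. \tag{D.1}
$$

### D.2 Extracting a resampler

We first describe two constructions.

**Replay.** Consider a law on records $(z,D,y)$, where $D$ is a sequence of at most $T$ observations. It factors into the law of $z$, the probability of stopping after each prefix, the law of the next observation, and the law of $y$ upon stopping. Each factor is conditional on the preceding part of the record.

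The *replay* of this law keeps all these factors except the law of the next observation, which it replaces by a real sample from the unknown $Q$. It stops after at most $T$ samples. Let $\nu$ be the law of the replay when $Q\sim\pi$. Under $\nu$, the observation after a prefix $D$ has the predictive law $R_D=\sum_j\pi(j\mid D)Q_j$. Bayes' rule gives
$$
\mathbb E_{Q_j}[f(z,D,y)]=\mathbb E_\nu\big[f(z,D,y)\,\pi(j\mid D)\big]/\pi_j . \tag{D.2}
$$

**The law of an arbitrary queried node.** Order the algorithm's observations as $Y_1,\dots,Y_T$, round by round. If query $i$ is at a node, let $D^i$ be the earlier data at that node. Given $Y_{<i}$, the law of $Y_i$ is $R_{D^i}$.

Choose $i\in[T]$ uniformly. If it is the first query of a node $u$, record $D_u$. Otherwise record the empty sequence. Call the resulting law $\mu'$. For bounded $f$,
$$
\mathbb E_{\mu'}\big[f(D_{1:s},D_{s+1});\,|D|>s\big]
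=\frac1T\sum_i\mathbb E\big[f(D^i,Y_i);\ i\text{ is at a node},\ |D^i|=s\big].
$$
The events on the right are determined by $Y_{<i}$. Hence successive observations under $\mu'$ follow the predictive laws, and $\mu'$ equals the law of its own replay. Also $\mathbb E_{\mu'}|D|\le1$. The definition of $\mathsf i(\pi)$ now yields
$$
\sum_u\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid D_u)\,\|\,\pi\big)\le T\,\mathsf i(\pi). \tag{D.3}
$$

**Lemma D.2.** *If $\mathbb P(\mathcal E)\ge1/2$, then $\mathsf c_\delta(\pi)\le300K\log(2P)/n$.*

*Proof.* On $\mathcal E$, select the lexicographically first plausible leaf $\omega$.

*Step 1: a short description of the path.* For each round, consider the deepest node on the path of $\omega$ that is queried in that round. Call it the *hinted node*, and record the first agent that queries it. Record $0$ if there is no such node or if $\mathcal E$ fails. The resulting vector $Z$ has entropy at most $K\log 2P$.

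Assign a guess to each path node $u$ as follows. If $u$ is the hinted node of the round in which it is first queried, its guess is a fixed default cell. Otherwise its guess is its label. At most $K$ guesses differ from the labels.

A queried node lies on the path exactly when it is a prefix of that round's hinted node. If it is a proper prefix, the hinted node also reveals its label. Thus $(Z,Y_{<i})$ determines whether query $i$ is at a path node and, if so, the guess of that node.

*Step 2: the law of a path node.* Condition on $\mathcal E$ and choose one of the $n$ path nodes uniformly. Let $\mu$ be the law of its guess, data and label $(z,D,y)$. Let $\nu$ be the law of the replay of $\mu$. We have
$$
\mu(y\ne z)\le K/n,\qquad \mathbb E_\mu|D|\le T/n .
$$
Define
$$
\widetilde Q_j(x)=\frac{\mathbb E_\mu[\pi(j\mid D)\mathbb I[y=x]]}{\pi_j}
=\frac{\mathbb E[\bar X_{jx}(\omega)\mid\mathcal E]}{n\pi_j}. \tag{D.4}
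$$
Plausibility gives $\sum_x|\widetilde Q_j(x)-Q_j(x)|\le\delta/2$. It remains to build a cheap resampler whose weighted output measure under $Q_j$ is $\widetilde Q_j$.

Let $L_i$ be the law of $Y_i$ given $(Z,Y_{<i})$. By Step 1, the law under $\mu$ of the next observation, given a guess and a prefix, is an average of those $L_i$ whose query is at a path node with that guess and prefix. Under $\nu$ it is the predictive law of that prefix. All other factors of $\mu$ and $\nu$ agree. The chain rule and convexity of KL give
$$
\begin{aligned}
\mathrm{KL}(\mu\|\nu)
&\le\frac1{n\mathbb P(\mathcal E)}\sum_i\mathbb E\big[\mathrm{KL}(L_i\|R_{D^i});\ i\text{ is at a path node}\big]\\
&\le\frac2n\sum_iI(Z;Y_i\mid Y_{<i})\ \le\ \frac{2K\log 2P}{n}=:\xi .
\end{aligned}
$$

*Step 3: regular records.* Let $w_s$ be the likelihood ratio of $\mu$ to $\nu$ after $s$ observations, so $w_0=1$. Call a record *regular* if all its $w_s$ lie in $[1/2,2]$. Split (D.4) as $\widetilde Q_j=\widetilde Q_j^{\rm reg}+\widetilde Q_j^{\rm irr}$ according to whether the record is regular.

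Replay $\mu$, and abort as soon as $w_s\notin[1/2,2]$. Let $w^*$ be the last value of $w_s$. Put $g_1=0$ upon abortion. Otherwise put $g_1=w^*$, and let $y_1$ be the returned cell. By (D.2),
$$
\mathbb E_{Q_j}\big[g_1\mathbb I[y_1=x]\big]=\widetilde Q_j^{\rm reg}(x).
$$
Data processing gives $\mathbb E_\nu(\sqrt{w^*}-1)^2\le\xi$. By (A.1),
$$
\mathbb E_\nu(g_1-1)^2\le12\xi,\qquad
\mu(\text{irregular})=\mathbb E_\nu[w^*;\text{abort}]\le12\xi . \tag{D.5}
$$
Before abortion, the likelihood ratio is at least $1/2$. Hence this replay uses at most $2T/n$ samples on average, and $\nu(\text{regular},\,y_1\ne z)\le2K/n$.

*Step 4: irregular records.* Attach a mark to the records defining $\mu'$. If $\mathcal E$ holds and the recorded node is a path node with an irregular record, the mark is its label. Otherwise the mark is $\bot$. The marked law still equals the law of its own replay.

Every irregular record has nonempty data, so its node has a first query. By (D.2), a replay of $\mu'$ under $Q_j$ therefore returns the mark $x$ with probability
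$$
\frac{n\mathbb P(\mathcal E)}T\,\widetilde Q_j^{\rm irr}(x).
$$
Run independent replays, and apply Lemma A.3 to the indicators that their marks differ from $\bot$. Take $L=T/(4n\mathbb P(\mathcal E))$. The lemma applies because $\widetilde Q_j^{\rm irr}(\mathcal X)\le2$.

Let $F$ be the output bit. When $F=1$, let $y_2$ be the first mark different from $\bot$. Given the indicators, such marks are independent and identically distributed. Thus
$$
\mathbb P_{Q_j}(F=1,\ y_2=x)=\widetilde Q_j^{\rm irr}(x)/4 .
$$
Averaging over $\pi$ and using (D.5) gives $\mathbb EF\le3\xi$. Applying Wald's identity under each $Q_j$ and then averaging, this step uses at most $19L\le10T/n$ samples in expectation.

*Step 5: combining the two parts.* Announce the guess $z$ of Step 3, and run Steps 3 and 4. Put $g=g_1+4F\le6$. Return $y_1$ with probability $g_1/g$ and $y_2$ otherwise. If $g=0$, return $z$. The weighted output measure under $Q_j$ is $\widetilde Q_j$. Under the prior,
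$$
\mathbb P(y\ne z)\le3\xi+\frac{2K}n,\qquad
\mathbb E(g-1)^2\le2\cdot12\xi+32\cdot3\xi,\qquad
\frac{\mathbb E\tau}P\le\frac{12K}n .
$$
The Bayes loss is at most $123\xi+14K/n\le300K\log(2P)/n$. ∎

Suppose from now on that $K<n\mathsf c_\delta(\pi)/(300\log2P)$. This implies $K\le n$, since $\mathsf c_\delta(\pi)\le2$. Lemma D.2 and (D.1) give
$$
\mathbb P(\mathsf{Miss})\ge0.49. \tag{D.6}
$$

### D.3 Passing to a small class

We use a soft-covering argument in the spirit of Wyner (1975). It must hold uniformly over algorithms, because the algorithm knows the class.

The likelihood ratio of the observations under $\theta$ to their marginal law is
$$
\Lambda(\theta)=\prod_u\frac{\pi(\theta_u\mid D_u)}{\pi(\theta_u)}.
$$
Under the joint law, $\mathbb E\log\Lambda\le nP\,\mathsf i(\pi)$ by (D.3), and $\mathbb E(\log\Lambda)^-\le\mathbb E\Lambda^{-1}\le1$. Put $\log\Gamma=10(nP\,\mathsf i(\pi)+1)$. Markov's inequality gives $\mathbb P(\Lambda>\Gamma)\le0.1$.

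For fixed observations, consider the function
$$
f(\theta)=\min\{\Lambda(\theta),\Gamma\}\,\mathbb I[\mathsf{Miss}].
$$
It is specified by at most $nP$ nodes, their posterior vectors, and at most $nP+1$ leaves. Round each entry of these vectors down to a multiple of $1/(100JnP)$. The resulting function satisfies $\tilde f\le f$, and $\mathbb E_\theta(f-\tilde f)\le0.01$ under the product prior. Over all algorithms and observations, there are only $\exp(O(n^2))$ rounded functions. The implied constant depends on $J$, $|\mathcal X|$ and $P$.

Draw $N_0=\lceil\Gamma^2n^3\rceil$ independent type assignments $\theta^1,\dots,\theta^{N_0}$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$
\frac1{N_0}\sum_kf(\theta^k)\ge\mathbb E_\theta f-0.02
$$
for all these $f$ simultaneously.

Integrate this inequality against the marginal law of an algorithm's observations. By (D.6), its probability of $\mathsf{Miss}$, averaged over the sampled models, is at least $0.49-0.1-0.02=0.37$. This holds for every deterministic algorithm with the stated number of rounds, and hence for every randomized one.

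The sequential learner fails with probability at most $n^{-3}$ under the prior. By Markov's inequality, with probability tending to one, at most one percent of the sampled models give it a failure probability above $0.01$. Fix a sample with both properties and delete those models.

Every remaining model has a good leaf, and the sequential learner finds one with probability at least $0.99$. Each parallel algorithm under consideration fails with probability at least $0.36>1/3$ on some remaining model. Finally, $\log N_0\le20nP\,\mathsf i(\pi)+4\log n$ for large $n$. This proves Proposition D.1. ∎

### D.4 Completing the proofs

For Theorem 4.2, choose $\pi$ and $\delta\in(0,1)$ with $\mathsf i(\pi)\le\alpha/(40P)$ and $\mathsf c_\delta(\pi)\ge\kappa_{\mathcal Q}(P)/2$. Apply Proposition D.1 to the support of this fixed prior, with $n$ large. ∎

For the lower bound in Corollary 4.3, apply Theorem 4.1 with $r$ so small that $\kappa_r\le2\kappa_{\mathcal Q}(P)$.

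For the upper bound, suppose that a speedup $S$ is attainable with overhead constant $B$. Simulate the learner of Theorem 4.2 with $\varepsilon=0.01$, and stop after $\lceil10(n/S+B\alpha n)\rceil$ rounds. By Markov's inequality, this finds an optimal action with probability at least $0.88$. Letting $n\to\infty$ in Theorem 4.2 gives
$$
10(1/S+B\alpha)\ge c\,\kappa_{\mathcal Q}(P)/\log2P .
$$
Now let $\alpha\downarrow0$. ∎

## Appendix E: Proof of Theorem 4.4

**Lemma E.1.** *Let $Q_0,\dots,Q_J\in\mathcal Q$ satisfy $\mathrm{KL}(Q_0\|Q_j)\le1/P$. Let $A_1,\dots,A_J$ be disjoint sets with*
$$
\eta=\sum_{j=1}^J\big(Q_0(A_j)-Q_j(A_j)\big)>0.
$$
*Every resampler that is $\eta/(2J+2)$-accurate for these distributions has $\mathbb E_{Q_0}\ell\ge\eta/24$.*

*Proof.* Write $\mathbb E_j$ for $\mathbb E_{Q_j}$. We may assume $\mathbb E_0\tau<\infty$. Put
$$
W_j=\mathbb I[z\in A_j]\big(g\,\mathbb I[y=z]-1\big).
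$$
The law of $z$ is the same under all the distributions. Accuracy and $0\le g\le6$ imply
$$
\sum_j(\mathbb E_0W_j-\mathbb E_jW_j)\ge\eta/2-6\,\mathbb P_0(y\ne z). \tag{E.1}
$$

Restrict the laws of the run under $Q_0$ and $Q_j$ to the event $\{z\in A_j\}$. These restrictions have equal mass. By $H^2\le\mathrm{KL}$ and Wald's identity, their squared Hellinger distance is at most $\mathbb E_0[\tau;z\in A_j]/P$.

For $|W|\le5$ and $p,q\ge0$,
$$
|W|\,|p-q|\le W^2p+6(\sqrt p-\sqrt q)^2 .
$$
Also $\sum_jW_j^2\le\mathbb I[y\ne z]+(g-1)^2$. The left side of (E.1) is therefore at most $6\,\mathbb E_0\ell$. Hence $\eta/2\le12\,\mathbb E_0\ell$. ∎

**Lower bounds.** In the setting of Lemma E.1, give each of $Q_1,\dots,Q_J$ prior mass $\rho\le1/(2J)$, and give the rest to $Q_0$. Then $\mathsf c_\delta(\pi)\ge\eta/48$ for $\delta=\eta/(2J+2)$, while
$$
\mathsf i(\pi)\le\mathrm{Ent}(\pi)=O(J\rho\log(1/\rho)).
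$$
Letting $\rho\downarrow0$ shows that $\kappa_{\mathcal Q}(P)\ge\eta/48$. Taking $\rho=C_1(\log n)/n$ in Proposition D.1 gives hard classes with $\log N=O(\log^2n)$.

For $m$ outcomes, let $Q_0$ be uniform and put $\eta=\frac12\min\{1,\sqrt{m/P}\}$. Let $Q_j$ give outcome $j$ mass $(1-\eta)/m$ and spread the rest evenly. Take $A_j=\{j\}$. Then
$$
\mathrm{KL}(Q_0\|Q_j)\le\chi^2(Q_0\|Q_j)\le4\eta^2/m\le1/P .
$$

For Gaussian feedback, take $Q_0=\mathcal N(0,1)$, $Q_1=\mathcal N(P^{-1/2},1)$ and $A_1=(-\infty,0)$. The divergence is $1/(2P)$, and $\eta\ge1/(3\sqrt P)$.

The family of all distributions on $[0,1]$ contains the finite example with $m=P+1$. The lower bound for uniform noise is Lemma A.2.

**Upper bounds for finite and Gaussian feedback.** We always have $\kappa_{\mathcal Q}(P)\le2$. This covers the last row of the table and the case $P\le m$, where $m=1$ for scalar Gaussians.

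Otherwise, let $\mathsf i(\pi)\le r$ and put $R=\mathbb E_{Q\sim\pi}Q$. The stopping rule $\tau=1$ shows that $\mathbb E_\pi\mathrm{KL}(Q\|R)\le r$. Lemma B.1 gives
$$
\kappa_r\le168(m/s+r)+s/P .
$$
Take $s=\lceil\sqrt{mP}\rceil$ and let $r\downarrow0$.

**Upper bound for uniform noise.** We may assume $P\ge3$. Define $R$ as above, guess $z\sim R$, and always use weight $g=1$. The fractional part of $z$ is uniform. Hence the almost surely unique point $y^*$ of $z+\mathbb Z$ in the support of $Q$ is uniform on that support. Moreover,
$$
\mathbb P(y^*\ne z)=\mathbb E_\pi[1-R(\operatorname{supp}Q)]\le\mathbb E_\pi\mathrm{KL}(Q\|R)\le r.
$$

The resampler has two branches.

- With probability $2/P$, draw $P$ samples and return their minimum or maximum with equal probability.
- Otherwise, sample until a point of $z+\mathbb Z$ lies between the smallest and largest samples, and return that point, which is $y^*$. If this has not happened after $P$ samples, return a uniform point between the two extremes.

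Imagine that all $P$ samples are drawn in advance. Given these samples, the second branch returns a uniform point between their extremes. The overall output therefore has the conditional law of the first sample given the two extremes. So the resampler is $0$-accurate.

The first $s\ge1$ samples all lie on one side of $y^*$ with probability $2/(s+1)$. Hence $\mathbb E\tau\le3+2\log P$ and $\mathbb P(y\ne z)\le r+4/P$. Letting $r\downarrow0$ gives $\kappa_{\mathcal Q}(P)\le(7+2\log P)/P$. ∎
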